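# Partitioning Targets Among Agents in General Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $m$ agents that cannot communicate must divide $k$ targets before it starts moving in a Markov decision process (MDP). Nawaz and Ornik gave a partitioning algorithm whose guarantee is restricted to equally sized, widely separated clusters. We remove this restriction. Using only pairwise optimal hitting times, our polynomial-time algorithm approximates the total expected cover time within $O(m\log k)$, and the largest expected cover time within $O(m^2\log k)$, on every communicating MDP. For $m\ge3$, we prove that every deterministic rule using the same data loses a factor $\Omega(m\log k)$ for both objectives. The algorithm also recovers clusters of arbitrary sizes whenever hitting times between clusters exceed those within them, and we give a sharp condition for these clusters to be optimal. Finally, we show that approximating the largest expected cover time within any constant below $m$ is NP-hard.

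## I. Introduction

Vehicles operating underwater or far from a base station often have to agree on their tasks before departure. When their motion is stochastic, the quality of an assignment depends on how well each vehicle can adapt its route to the transitions it observes. Nawaz and Ornik [1] model this situation by an MDP and ask for a partition of the targets that minimizes the largest optimal expected cover time.

Their algorithm performs transfers and swaps on a *model graph* whose weights are optimal expected hitting times. Their main result [1, Theorems 2 and 3] concerns $m$ clusters of exactly $n$ targets each. It assumes that hitting times lie in $[w_c',w_c]$ within clusters, are at least $w_l$ between clusters, and lie in $[w_1,w_2]$ from the initial state. The clusters are recovered if
$$w_l>3nw_c+w_c'+(w_2-w_1)/2,\tag{1}$$
and are stated to be optimal if $w_l>(n-1)w_c+w_2-w_1$. Unequal clusters and suboptimality bounds for general MDPs are left open.

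With deterministic dynamics, the task is an asymmetric multiple traveling salesman problem. Improving on Friggstad [2], Christalla and Traub [3] approximate its total length within $O(m)$, which gives $O(m^2)$ for the longest route. Running such an algorithm directly on the model graph does not give the same guarantee for an MDP, since adaptive policies can be faster than every fixed order by a factor $\Omega(k/\log k)$. Work on stochastic dynamics has addressed the complexity of single-agent covering [4], submodular rewards [5], and hitting times of a team [6]. To our knowledge, none of it gives an approximation guarantee for the partitioning problem.

Our main contribution, Theorem 2, is such a guarantee for every communicating MDP. It matches the deterministic ratios of [3] up to one factor $\log k$, and Theorem 3 shows that this factor cannot be avoided when only the model graph is used. For clustered targets, we replace (1) by $w_l>w_c$, allow unequal sizes, and assume bounds only on expectations. We also show that the optimality condition of [1] needs a factor of two under stochastic dynamics.

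Sections II and III introduce the notation and the problem. Section IV relates cover times to the model graph. Section V presents and analyzes the algorithm. Section VI proves the lower bounds, and Section VII discusses what remains open.

## II. Preliminaries

### A. Markov Decision Process

An MDP is a tuple $\mathcal M=(S,A,\mathcal T)$ with finite state and action sets and rational transition probabilities. Policies may depend on the history. In examples, a *move of duration $d$* is a deterministic corridor of $d$ steps whose interior states are not targets. Unspecified actions duplicate a specified action.

### B. Cover Time

Let $F(s,P)$ be the minimum expected time to visit all states of $P$ starting from $s$. This is the value of a stochastic shortest path problem on a product MDP [1], [7]. We repeatedly use the following consequence of the Markov property. If at a stopping time the agent is at $s$ and still has to visit $P$, then its conditional expected remaining time is at least $F(s,P)$.

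The optimal hitting times $w(u,v)=F(u,\{v\})$ satisfy the triangle inequality and are computable by linear programming. When they are finite, $r(u,v)=w(u,v)+w(v,u)$ is a metric. For $c\in B$, let $\operatorname{tour}(c,B)$ be the minimum expected time to start at $c$, visit all of $B$, and return to $c$. Then
$$r(c,v)\le \operatorname{tour}(c,B)\quad\text{for all }v\in B.\tag{2}$$

## III. Problem Formulation

We keep the standing assumption of [1].

**Assumption 1.** Some stationary policy induces an irreducible Markov chain.

There are $m\ge2$ agents, all starting at $s_0$, and a set $\mathcal V\subseteq S\setminus\{s_0\}$ of $k$ targets. By the *model graph* we mean the restriction of $w$ to $\mathcal V\cup\{s_0\}$. We write
$$f(P)=F(s_0,P),\qquad \mathsf B(c,\rho)=\{v\in\mathcal V:r(c,v)\le\rho\},\qquad \alpha=8\ln(2k)+49.$$
For a partition $\mathcal P=\{P_1,\dots,P_m\}$ of $\mathcal V$, with empty parts allowed, let
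$$J_{\max}(\mathcal P)=\max_i f(P_i),\qquad J_\Sigma(\mathcal P)=\sum_i f(P_i).$$

**Problem 1** ([1, Problem 2]). Find a partition minimizing $J_{\max}$.

As in [1], the output is a partition, and it is evaluated under optimal single-agent policies. In [1], $J_{\max}$ stands in for the mission time $J(\mathcal P)$, which is the least achievable expectation of the maximum of the agents' cover times. Since
$$J_{\max}\le J\le J_\Sigma\le mJ_{\max},\tag{3}$$
a guarantee for $J_\Sigma$ gives one for all three objectives.

*Example 1.* The local search of [1] has unbounded ratio without clusters. It seeks to reduce the largest value of
$$L_a(P)=\frac1{|P|}\Big(\sum_{u,v\in P}w(u,v)+\sum_{v\in P}w(s_0,v)\Big).$$
Take $m=2$ and five targets, with unit moves $s_0\to a_1\to a_2\to a_3\to a_4$ and $s_0\to b$. Add moves of duration $M$ from $a_4$ and $b$ to $s_0$. The partition isolating $b$ costs $4$, and every other partition costs at least $M$. However, transferring $a_4$ to the agent holding $b$ lowers the largest $L_a$ from $3M/2+O(1)$ to $M+O(1)$. For large $M$, every local optimum therefore costs at least $M$.

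## IV. Structure of Single-Agent Cover Times

We first show that, up to a logarithmic factor, adaptivity is needed only inside closed tours that are visited in a fixed order.

**Proposition 1.** *Every nonempty $P\subseteq\mathcal V$ has a partition into blocks $B_1,\dots,B_p$ with centers $c_i\in B_i$ such that, with $c_0=s_0$,*
$$\sum_{i=1}^p\big(w(c_{i-1},c_i)+\operatorname{tour}(c_i,B_i)\big)\le\alpha f(P).$$

*Proof.* Let $G(U)=\min_{s\in S}F(s,U)$. This function is monotone and $G(\emptyset)=0$. For nonempty $U$, stopping at the first visit to $U$ shows that the minimum is attained in $U$.

Put $n=|P|$ and $U_1=P$. Successively choose $b_i\in U_i$ attaining $G(U_i)$, and set $U_{i+1}=U_i\setminus\{b_i\}$. Define
$$\eta=\frac{f(P)}n,\qquad K=2\ln(2n),\qquad \ell[a,h]=\sum_{i=a}^h\big(G(U_i)-G(U_{i+1})+\eta\big),$$
where empty sums are zero. Then $\ell[1,n]\le2f(P)=2n\eta$.

Call a pair $a<h$ a *shortcut* if $w(b_h,b_a)\le K\ell[a,h]$. Let $\nu(j)$ be the largest $h$ for which some shortcut $(a,h)$ has $a\le j<h$. If there is none, let $\nu(j)=j$.

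*Forward motion.* We claim that
$$F(b_i,\{b_i,\dots,b_j\})\le4\,\ell[i,\nu(j)]\qquad(i\le j).\tag{4}$$
Run an optimal policy for $U_i$ from $b_i$, and stop at the time $\tau$ when $b_i,\dots,b_j$ have all been visited. Let $I$ be the largest index visited by then. All of $U_{I+1}$ remains to be visited, so $G(U_i)\ge\mathbb E\tau+\mathbb EG(U_{I+1})$. With $X=\ell[\nu(j)+1,I]$, this gives
$$\mathbb E\tau\le\ell[i,\nu(j)]+\mathbb EX.\tag{5}$$

Fix $x>0$. If $X\ge x$, then before $\tau$ the agent visits some $b_h$ with $\ell[\nu(j)+1,h]\ge x$. At the first such visit, some $b_a$ with $i\le a\le j$ is unvisited. Since $h>\nu(j)$, the pair $(a,h)$ is not a shortcut. The conditional expected time remaining until $\tau$ is thus at least $w(b_h,b_a)>Kx$. Hence $\Pr(X\ge x)\le\mathbb E\tau/(Kx)$, and
$$\mathbb EX\le\eta+\int_\eta^{2n\eta}\frac{\mathbb E\tau}{Kx}\,dx=\eta+\frac{\mathbb E\tau}2.$$
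Together with (5) and $\eta\le\ell[i,\nu(j)]$, this proves (4).

*Backward motion.* Cut the sequence $b_1,\dots,b_n$ after every $j$ with $\nu(j)=j$. The pieces are the blocks, and the center of a block is its first element. No shortcut joins different blocks.

In a block $\{b_i,\dots,b_j\}$, put $h_0=i$ and $h_s=\nu(h_{s-1})$ until $j$ is reached. Choose shortcuts $(a_s,h_s)$ with $i\le a_s\le h_{s-1}$. By (4),
$$w(b_{h_s},b_{h_{s-1}})\le w(b_{h_s},b_{a_s})+w(b_{a_s},b_{h_{s-1}})\le(K+4)\,\ell[a_s,h_s].$$
For $s\ge2$ we have $a_s>h_{s-2}$, since otherwise $\nu(h_{s-2})\ge h_s$. Each index therefore lies in at most two of the intervals $[a_s,h_s]$, and
$$w(b_j,b_i)\le(2K+8)\,\ell[i,j].$$

*Summation.* To tour the block, cover it from $b_i$, move to $b_j$, and return to $b_i$. By (4), each of the first two stages costs at most $4\ell[i,j]$. The tour thus costs at most $(2K+16)\ell[i,j]$.

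Again by (4), the link between consecutive centers costs at most four times the total $\ell$-length of their two blocks. Finally, $w(s_0,c_1)\le f(P)$. The whole sum is at most
$$f(P)+(2K+24)\,\ell[1,n]\le(4K+49)f(P)\le\alpha f(P).\qquad\blacksquare$$

The model graph does not determine the tour costs, so we retain only the radii of the blocks.

**Definition 1.** A *skeleton* of $P$ is a sequence of balls $\mathsf B(c_1,\rho_1),\dots,\mathsf B(c_p,\rho_p)$, with $c_i\in\mathcal V$, that covers $P$. Its *length* is $\sum_iw(c_{i-1},c_i)$, where $c_0=s_0$, and its *width* is $\sum_i\rho_i$.

The next statement bounds cover times by skeletons. Its proof uses a splicing argument of the kind used for directed paths in [8].

**Proposition 2.** *If $P$ has a skeleton of length $W$ and width $\rho$, then every partition $\mathcal P'$ of $\mathcal V$ satisfies*
$$f(P)\le W+2m\rho+\alpha J_\Sigma(\mathcal P').$$

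*Proof.* Assign each target of $P$ to one skeleton ball containing it. For each nonempty $P\cap P'_j$, take the sequence of blocks from Proposition 1 and divide it into segments as follows. The first segment runs from the first block to the last block whose center is assigned to the same ball as the first center. Repeat with the remaining blocks. For fixed $j$, different segments are associated with different balls.

The agent follows the skeleton. On reaching $c_i$, it performs every segment associated with the $i$th ball. To do so, it goes to the first center of the segment, executes its tours and links, and returns to $c_i$. Entering and leaving the segment cost at most $2\rho_i$ together. All segments of a fixed $j$ therefore cost at most $\alpha f(P'_j)+2\rho$. Summing over $j$ proves the claim. ∎

**Corollary 1.** *Let $g(P)$ be the least sum of length and width of a skeleton of $P$. A partition minimizing $\max_ig(P_i)$ approximates $J_{\max}$ within $3m\alpha$.*

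*Proof.* Let $\mathcal P'$ minimize $J_{\max}$. By (2) and Proposition 1, the minimum of $\max_ig(P_i)$ is at most $\alpha J_{\max}(\mathcal P')$. Apply Proposition 2. ∎

Corollary 1 uses only the model graph, but it does not provide an efficient algorithm. We construct one next.

## V. Partitioning Targets to Multiple Agents

Throughout this section, $\mathcal P'$ is an arbitrary partition and $L=\alpha J_\Sigma(\mathcal P')$. Both appear only in the analysis.

### A. Clustered targets

Let $\mathcal R=\{R_1,\dots,R_m\}$ be a partition into nonempty sets of size at most $n$. Let $w_c$ be the largest weight within a part and $w_l$ the smallest weight between different parts. Let $w_1\le w(s_0,v)\le w_2$ for all targets $v$.

**Theorem 1.**

*(i) If $w_l>w_c$, then $\mathcal R$ can be recovered from the model graph in polynomial time, and $J_\Sigma(\mathcal R)\le(2m-1)J_\Sigma(\mathcal P')$.*

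*(ii) If*
$$w_l>2\big((n-1)w_c+w_2-w_1\big),\tag{6}$$
*then $\mathcal R$ is the unique solution of Problem 1. For deterministic MDPs, the factor $2$ can be omitted.*

*Proof.* (i) For every value $x$ of $w$ on $\mathcal V\times\mathcal V$, test whether $w(u,v)\le x$ is an equivalence relation with $m$ classes. The test succeeds at $x=w_c$. The relations are nested, so every successful test returns $\mathcal R$.

Suppose that $R_i$ meets $N_i$ parts of $\mathcal P'$ and that $P'_j$ meets $K_j$ clusters. Cover the nonempty sets $R_i\cap P'_j$ in succession. Begin each set after the first at the member attaining $G(R_i\cap P'_j)$, with $G$ as in the proof of Proposition 1. This gives
$$f(R_i)\le J_\Sigma(\mathcal P')+(N_i-1)w_c.$$
If $K_j\ge2$, then $f(P'_j)\ge w_l>w_c$. Hence
$$\sum_i(N_i-1)w_c=\sum_j(K_j-1)w_c\le(m-1)J_\Sigma(\mathcal P'),$$
and the bound follows.

(ii) We have $f(R_i)\le w_2+(n-1)w_c$. Every other partition gives some agent two targets $u,v$ from different clusters. Let $\tau_u,\tau_v$ be their hitting times under that agent's optimal policy, labeled so that $\Pr(\tau_u<\tau_v)\ge1/2$. The agent's expected cover time is at least
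$$\mathbb E\tau_u+\mathbb E(\tau_v-\tau_u)^+\ge w_1+w_l/2,$$
which exceeds $w_2+(n-1)w_c$ by (6). In a deterministic MDP, the probability can be taken to be one. ∎

*Example 2.* The factor $2$ in (6) cannot be reduced. Take the clusters $\{a,a'\}$, $\{b,b'\}$ and $\{c,c'\}$, an integer $D\ge6$, and the following moves:

- duration $1$ within each cluster;
- duration $2D$ between the first two clusters, and $4D$ between the third cluster and the others;
- duration $D$ from $s_0$ to each target of the first two clusters, and $2D+3$ to each target of the third;
- duration $10D$ from each target to $s_0$.

Add a one-step action from $s_0$ that reaches $a$ or $b$ with equal probabilities. No optimal hitting policy uses this action. The optimal hitting times are thus deterministic, with $w_c=w_c'=1$, $w_l=2D$ and $(n-1)w_c+w_2-w_1=D+4$.

The clustered partition costs $2D+4$. The partition $\{a,a',b,b'\},\{c\},\{c'\}$ costs $2D+3$, because its first agent can use the random action. The ratio $2D/(D+4)$ tends to $2$. The instance satisfies both separation conditions of [1], so [1, Theorem 2] does not hold as stated for stochastic dynamics.

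### B. Selecting centers

Add a sink $t$, with $w(u,t)=0$ for all $u$. Consider the digraph on $\mathcal V\cup\{s_0,t\}$ containing all arcs between distinct vertices except those entering $s_0$ or leaving $t$. A *$q$-flow* is a nonnegative $s_0$–$t$ flow $x$ of value $q$, possibly with cycles. We write $w(x)$ for its cost and $x^-(Q)$ for the amount entering a set $Q$.

**Proposition 3.** *One can compute in polynomial time a set $U\subseteq\mathcal V$ and radii $\rho_c\ge0$, $c\in U$, such that:*

*(i) the balls $\mathsf B(c,3\rho_c)$ cover $\mathcal V$, and $\sum_c\rho_c\le2L$;*

*(ii) some $2m$-flow on $U\cup\{s_0,t\}$ of cost at most $4L$ enters every nonempty $Q\subseteq U$ with at least one unit.*

*Proof.* We combine the filtering technique of Lin and Vitter [9] with the primal-dual selection of balls of Charikar and Panigrahy [10].

Let $\mathcal D$ be the set of values of $r$ on $\mathcal V\times\mathcal V$. Index balls $b$ by a center in $\mathcal V$ and a radius $\rho_b\in\mathcal D$. Minimize $w(x)+\sum_b\rho_b\xi_b$ over $m$-flows $x$ and $\xi\ge0$, subject to
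$$x^-(Q)+\sum_{b\ni v,\ \rho_b>\rho}\xi_b\ge1\qquad\big(v\in\mathcal V,\ \rho\in\mathcal D,\ \mathsf B(v,\rho)\subseteq Q\subseteq\mathcal V\big).\tag{7}$$
Minimum cuts separate (7), so this program is solvable in polynomial time [11].

Its value is at most $L$. To see this, apply Proposition 1 to each $P'_j$ and route one unit through its centers, or directly to $t$ if it is empty. For each block, set $\xi_b=1$ on the smallest ball about its center that contains it. If the ball of the block containing $v$ has radius at most $\rho$, then its center lies in $Q$ and $x^-(Q)\ge1$. Otherwise that ball contributes one to the sum in (7). The cost is at most $L$ by (2).

Now fix an optimal $(x,\xi)$. Let $\sigma_v$ be the least $\rho\in\mathcal D$ for which the sum in (7) is at most $1/2$. For $\sigma_v>0$, say that $b$ *serves* $v$ if $v\in b$ and $\rho_b\ge\sigma_v$. The balls serving $v$ have total $\xi$-weight above $1/2$.

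Start with $z=0$. For each $v$ with $\sigma_v>0$ in turn, raise $z_v$ as far as the constraints
$$\sum_{v\text{ served by }b}z_v\le\rho_b\qquad\text{for all }b$$
allow. Afterwards every such $v$ is served by a tight ball of positive radius, and $\sum_vz_v\le2\sum_b\rho_b\xi_b$.

Scan the tight balls of positive radius in order of decreasing radius, and keep each one that is disjoint from those already kept. Let $U$ consist of the centers of the kept balls, with their radii, and of all remaining targets with $\sigma_v=0$, with radius zero. Disjointness and tightness give
$$\sum_{c\in U}\rho_c\le\sum_vz_v\le2\sum_b\rho_b\xi_b.\tag{8}$$
Every discarded ball meets a kept ball that is at least as large. This proves (i).

Each kept ball serves some target. Thus, for every $c\in U$, the ball $\mathsf B(c,2\rho_c)$ contains some $\mathsf B(v,\sigma_v)$. By (7) and the max-flow min-cut theorem, $2x$ supports a unit flow from $s_0$ into $\mathsf B(c,2\rho_c)$. If an amount $\beta_v$ of this flow ends at $v\ne c$, add $\beta_v$ to both $(v,c)$ and $(c,v)$. Making these additions to $2x$ for all $c$ gives a $2m$-flow with connectivity at least one from $s_0$ to each center. By (8), its cost is at most $2w(x)+2\sum_c\rho_c\le4L$.

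It remains to remove the vertices outside $U$. In an Eulerian digraph, the arcs at any vertex $v$ can be paired, and each pair $(u,v),(v,u')$ replaced by $(u,u')$, without reducing the arc-connectivity between any two other vertices [12], [13]. Add $2m$ units from $t$ to $s_0$, scale to integers, and apply this theorem to each vertex of $\mathcal V\setminus U$. By the triangle inequality, the cost does not increase. Rescaling and removing the added arc proves (ii). ∎

### C. Routing exactly $m$ agents through the centers

Proposition 3 provides a cheap flow for twice the available number of agents. Routes cannot simply be concatenated, because returning may be arbitrarily expensive. We instead bound the price of an agent in a dual program.

Consider the minimum cost of an $m$-flow on $U\cup\{s_0,t\}$ that enters every nonempty $Q\subseteq U$ with at least one unit. The dual has variables $\lambda_Q\ge0$ and $\theta_u$, normalized by $\theta_{s_0}=0$. Writing $\Phi=\theta_t$ and $\Lambda=2\sum_Q\lambda_Q$, it is
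$$\max\ \Lambda-m\Phi\quad\text{subject to}\quad\theta_u-\theta_v+\sum_{Q:\,|Q\cap\{u,v\}|=1}\lambda_Q\le w(u,v)\ \text{ for all arcs }(u,v).\tag{9}$$
We use the following result of Christalla and Traub, whose potentials are $-\theta$.

**Rounding theorem** ([3, Theorem 3.2 and Lemma 3.3]). *Given optimal solutions of this flow program and of (9), one can compute in polynomial time $m$ walks from $s_0$ to $t$ that together visit $U$ and have total cost at most $15\Lambda-m\Phi$.*

The arc $(s_0,t)$ forces $\Phi\ge0$. Following an idea of Köhne, Traub and Vygen [14], we choose an optimal solution of (9) with the smallest $\Phi$. This choice is again a linear program. Its dual has polynomially many variables and is separated by minimum cuts, so a solution of polynomial support can be found in polynomial time [11]. The new step is to bound $\Phi$ by the cost of *adaptive* policies.

**Proposition 4.** *For this choice, $\Phi\le4L$.*

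*Proof.* We may assume that the support of $\lambda$ is laminar. Indeed, moving equal weight from two intersecting, incomparable sets to their union and intersection preserves feasibility, $\Lambda$ and $\Phi$, and increases $\sum_Q\lambda_Q|Q|^2$. It suffices to take a solution maximizing this sum.

Color each vertex by the maximal support set containing it. A vertex in no support set receives a color of its own. Put
$$\theta_u^\pm=\theta_u\pm\sum_{Q\ni u}\lambda_Q,\qquad I_u=[\theta_u^-,\theta_u^+].$$
The left side of the constraint in (9) is at most $\theta_u^+-\theta_v^-$, with equality when the colors differ. For $u,v\in U$, the constraint also gives
$$\theta_u^+-\theta_v^+\le w(u,v),\qquad\theta_u^--\theta_v^-\le w(u,v).\tag{10}$$

Consider $z\in(0,\Phi)$ that is not an endpoint of any interval. The *status* of $u$ is *early* if $\theta_u^+<z$, *late* if $\theta_u^->z$, and the color of $u$ otherwise. Call a color *active* if it occurs as a status.

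*At least $m+1$ colors are active.* Suppose otherwise, and take a small $\varepsilon>0$. For each active color, decrease by $\varepsilon$ both the weight of its maximal set and the potential $\theta_u$ of each of its vertices. For every late vertex of inactive color, including $t$, decrease $\theta_u$ by $2\varepsilon$.

The left side of a constraint $(u,v)$ increases only if both colors are inactive, $u$ is early and $v$ is late. In that case it was at most $\theta_u^+-\theta_v^-<0$, so the solution stays feasible for small $\varepsilon$. The value $\Lambda$ falls by at most $2m\varepsilon$, while $\Phi$ falls by $2\varepsilon$. This contradicts the choice of the solution.

*One agent can seldom hold two active colors.* Partially order the statuses so that early precedes every color, every color precedes late, and distinct colors are incomparable. Apply Proposition 1 to a nonempty set $P'_j\cap U$.

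Let $u,v$ be consecutive block centers, and suppose that the status of $u$ is not at most that of $v$. If their colors differ, then $z\in(\theta_v^-,\theta_u^+)$, an interval of length at most $w(u,v)$. If their colors agree, then $z\in(\theta_v^-,\theta_u^-)\cup(\theta_v^+,\theta_u^+)$, a set of measure at most $2w(u,v)$ by (10).

Next let $B$ be a block with center $c$, let $\rho=\operatorname{tour}(c,B)$, and let $v\in B$. By (2) and (10), corresponding endpoints of $I_v$ and $I_c$ differ by at most $\rho$. If the colors of $v$ and $c$ differ, adding their two constraints gives $|I_c|+|I_v|\le\rho$. Therefore every member of $B$ has the status of $c$, unless $z$ is within $\rho$ of an endpoint of $I_c$. This exceptional set has measure at most $4\rho$.

Outside a set of $z$ of measure at most $4\alpha f(P'_j)$, the statuses are thus constant on blocks and nondecreasing along their sequence. At most one color then occurs as a status in $P'_j\cap U$.

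For almost every $z\in(0,\Phi)$, there are at least $m+1$ active colors, so two of them occur as statuses in the same part of $\mathcal P'$. Hence $\Phi\le\sum_j4\alpha f(P'_j)=4L$. ∎

We can now state the complete procedure.

**Algorithm 1: Partitioning by centers and routes**

1. Compute the model graph.
2. If the threshold test of Theorem 1 finds $m$ clusters, output them and stop.
3. Compute $U$ and the radii $\rho_c$ by Proposition 3.
4. Solve (9) with the smallest $\Phi$, and obtain $m$ walks from the rounding theorem.
5. Give each center to one agent whose walk visits it.
6. Give each target $v$ to the owner of one center $c$ with $v\in\mathsf B(c,3\rho_c)$.

**Theorem 2.** *Under Assumption 1, Algorithm 1 runs in polynomial time, uses the MDP only through the model graph, and returns a partition $\mathcal P$ with*
$$J_\Sigma(\mathcal P)\le160\,m\,\alpha\min_{\mathcal P'}J_\Sigma(\mathcal P'),\qquad J_{\max}(\mathcal P)\le J(\mathcal P)\le160\,m^2\alpha\min_{\mathcal P'}J_{\max}(\mathcal P').$$
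*If the targets form $m$ clusters with $w_l>w_c$, it returns these clusters. Under (6), its output is exactly optimal for Problem 1.*

*Proof.* Condition (6) implies $w_l>w_c$. The statements about clusters, and the first bound when the algorithm stops at Step 2, follow from Theorem 1.

Otherwise, sum the constraints of (9) against the flow in Proposition 3(ii). This gives $\Lambda-2m\Phi\le4L$. By Proposition 4, the walks have total cost at most
$$15\Lambda-m\Phi\le60L+29m\Phi\le(116m+60)L.$$
Shortcut each walk to the centers owned by its agent, and use the radii $3\rho_c$. We obtain skeletons of the parts with total length at most $(116m+60)L$ and total width at most $6L$. Proposition 2 yields
$$J_\Sigma(\mathcal P)\le(116m+60)L+12mL+mL\le160\,mL,$$
since $m\ge2$. In both cases, the second bound follows from the first and (3). ∎

## VI. Lower Bounds

### A. Rules based on the model graph

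We show that the bound for $J_\Sigma$ in Theorem 2 and the bound for $J_{\max}$ in Corollary 1 are optimal up to absolute constants among deterministic rules using the model graph. Running time plays no role in this result.

**Theorem 3.** *Let $m\ge3$, and let a deterministic rule choose a partition from the model graph alone. For each of $J_{\max}$ and $J_\Sigma$, there are instances with arbitrarily large $k$ on which its ratio is at least $m\ln k/136$.*

*Proof.* For $J_{\max}$, take $(p,q)=(\lfloor m/2\rfloor+1,\lceil m/2\rceil)$. For $J_\Sigma$, take $(p,q)=(2,m-1)$. In both cases
$$p-1+q=m,\qquad q-\lfloor m/p\rfloor=\lceil m/2\rceil-1\ge m/4.$$
Fix an integer $\ell\ge(em)^4$ and a large integer $M$.

*Construction.* There are $p$ regions, each with levels $1,\dots,\ell$ and $q$ targets per level. Within a region, one can move from any target at level $i$ to any other target at level $j$. The duration is $1$ if $j>i$, $M$ if $j=i$, and $2M(i-j)$ if $j<i$. Every target can be reached from $s_0$ in one step and has a move of duration $2Mq\ell$ back to $s_0$.

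A *fast* region has additional one-step actions, called *tosses*, at levels $1<i<\ell$. The agent names one target at level $i-1$ and one at level $i+1$, and reaches each with probability $1/2$. Consider the $p$ instances in which exactly one region is not fast.

These instances have the same model graph. To see this, let $d(u,v)$ be the shortest duration without tosses. It suffices to verify the Bellman inequality $d(u,v)\le1+\mathbb E\,d(u',v)$ for a toss from $u$ with outcome $u'$.

- If $v$ is outside the region, then $d(\cdot,v)$ is constant on the region.
- If $v$ is at a higher level, then $d(u,v)=1$.
- If $v$ is at the same level, the upward outcome alone contributes $M$.
- If $v$ is at a lower level, the inequality holds because the toss preserves the expected level.

*One agent covers a fast region quickly.* The agent always names unvisited targets when possible. It enters level $1$ and proceeds in stages $i=1,\dots,\ell-1$. Stage $i$ starts at level $i$. While fewer than $q$ descents from level $i+1$ to level $i$ have occurred in total, the agent moves up one level and tosses until it returns to level $i$. Whenever it reaches level $\ell$, it descends by a move of duration $2M$. Between stages it moves up one level. Every level is entered at least $q$ times, so the region is covered.

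Let $Z_i$ count the descents from level $i+1$ to level $i$. We use the classical branching description of random walk crossings [15]. We have $Z_1=q$ and, for $i\le\ell-2$, $Z_{i+1}=\max(q,Y_i)$. Here $Y_i$ counts the upward tosses at level $i+1$ before its $Z_i$th downward toss. Since $Z_i$ is determined by the toss sequences at levels up to $i$, the variable $Y_i$ has conditional mean $Z_i$ and variance $2Z_i$.

The function $\psi(z)=z\ln(z/q)-z+q$ is convex, nonnegative, and zero at $q$. Using $\ln x\le x-1$,
$$\mathbb E[\psi(Z_{i+1})\mid Z_i]\le\mathbb E[\psi(Y_i)\mid Z_i]=\psi(Z_i)+\mathbb E\Big[Y_i\ln\frac{Y_i}{Z_i}\,\Big|\,Z_i\Big]\le\psi(Z_i)+2.$$
By Jensen's inequality, $z=\mathbb EZ_{\ell-1}$ satisfies $z\ln(z/(eq))\le2\ell$. Either $z\le\sqrt\ell$, or this logarithm is at least $\frac14\ln\ell$. In both cases $z\le8\ell/\ln\ell$.

Only the $Z_{\ell-1}$ descents from level $\ell$ take more than one step. The expected number of other moves is finite and independent of $M$. Now assign one agent to each fast region and $q$ agents to the remaining region, where each needs $\ell$ steps. For large $M$, the objective under consideration is at most $17M\ell/\ln\ell$.

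*The rule is slow on some instance.* The rule returns the same partition on all $p$ instances. If an agent holds targets in two regions, its cost exceeds $Mm\ell/4$. Otherwise some region is held by $a\le\lfloor m/p\rfloor$ agents. Choose the instance in which this region is not fast.

A move from level $i$ to level $j\le i$ lasts at least $M(i-j+1)$, so we can charge $M$ to each level in $[j,i]$. Unless the agent returns to $s_0$, a level is charged between any two visits to distinct targets in it. An agent holding $n_i$ targets at level $i$ therefore spends at least $M\sum_i(n_i-1)$. A return to $s_0$ alone exceeds this amount.

The $a$ agents thus spend at least $M\ell(q-a)\ge Mm\ell/4$ in total, and for $J_{\max}$ we have $a=1$. The ratio is at least $m\ln\ell/68$. Since $k=pq\ell\le\ell^2$, the claim follows. ∎

### B. Algorithms with access to the whole MDP

A polynomial dependence on $m$ remains necessary when all transition probabilities may be used.

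**Theorem 4.** *For fixed $m\ge2$ and $1\le\kappa<m$, no polynomial-time algorithm approximates Problem 1 within $\kappa$, unless $\mathrm P=\mathrm{NP}$. If $m$ is part of the input and $0<\epsilon<1$, no polynomial-time algorithm has ratio $2^{\log^{1-\epsilon}k}$, unless NP has quasi-polynomial-time algorithms.*

*Proof.* We use the following form of the hardness of label cover [16]–[18]. For $0<\delta<1/2$, a 3SAT formula of size $s$ can be converted in time $s^{O(\log(1/\delta))}$ into a simple biregular bipartite graph $(X,Y,E)$, alphabets $\Sigma_X,\Sigma_Y$ of size $\delta^{-O(1)}$, and maps $p_{xy}:\Sigma_X\to\Sigma_Y$ on the edges. A labeling satisfies $xy$ if $p_{xy}$ maps the label of $x$ to that of $y$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\delta$ of them.

Choose an integer $D\ge2$ with
$$\gamma:=\frac{D-1}{(D+1)\kappa}-\frac1m>0,$$
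and put $\delta=\gamma^2/2$. Let $\mathcal H$ be the family of all maps $\Sigma_Y\to\mathbb Z_m$. We only use that $h(\tau)-h(\tau')$ is uniform when $h\in\mathcal H$ is uniform and $\tau\ne\tau'$. Put
$$n_0=|Y||\mathcal H|,\qquad N=\lceil emn_0\rceil^D,\qquad n=n_0N.$$

*Construction.* The targets are the tuples $(y,h,a,i)\in Y\times\mathcal H\times\mathbb Z_m\times\{1,\dots,N\}$. We call $(y,h,a)$ the *type* of the target. Motion proceeds in rounds of three steps:

1. From $s_0$, the agent moves to a uniform $x\in X$.
2. It chooses $(\sigma,c)\in\Sigma_X\times\mathbb Z_m$ and moves to $(y,h,h(p_{xy}(\sigma))+c,i)$. The neighbor $y$ of $x$, the map $h$ and the index $i$ are independent and uniform.
3. It returns to $s_0$.

Assumption 1 holds. Suppose that a labeling $(\sigma_x,\tau_y)$ satisfies every edge. Give agent $c\in\mathbb Z_m$ the $n$ targets $(y,h,h(\tau_y)+c,i)$. By choosing $(\sigma_x,c)$, it draws a uniform one of them in each round. The optimum is therefore at most $3nH_n-1$, where $H_n$ is the harmonic number.

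*A test for partitions.* A *strategy* $\beta$ specifies a distribution of actions at each $x$. Let $\mu_\beta(a\mid y,h)$ be the resulting probability of the third coordinate $a$, given the first two. This is linear in $\beta$.

Call a type *heavy* for an agent holding at least $N/m$ of its targets. Given a partition, choose an agent with at least $n_0$ heavy types. One exists because each of the $mn_0$ types is heavy for some agent. Test by linear programming whether some $\beta$ satisfies
$$\mu_\beta(a\mid y,h)\ge1/m+\gamma\quad\text{for all heavy types of this agent.}\tag{11}$$

*A $\kappa$-approximate partition of a satisfiable instance passes.* Let $\nu$ be the number of rounds used by the chosen agent's optimal policy. Its cover time is $3\nu-1$, so $\mathbb E\nu\le\kappa nH_n$. The expected number of visits to each $x$ is $\mathbb E\nu/|X|$. Define $\beta$ by normalizing the expected action counts at each $x$. The expected number of visits to the type $(y,h,a)$ is then $\mu_\beta(a\mid y,h)\,\mathbb E\nu/n_0$.

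The indices $i$ on successive visits to a type are independent and uniform. By the coupon collector formula, a heavy type needs at least $N\ln(N/m)$ visits in expectation. Hence
$$\mu_\beta(a\mid y,h)\ge\frac{\ln(N/m)}{\kappa\ln(en_0N)}\ge\frac{D-1}{(D+1)\kappa},$$
which is (11).

*No partition of an unsatisfiable instance passes.* Fix $\beta$. Draw a uniform $y$, two independent uniform neighbors of it, and independent actions from $\beta$ at these neighbors. The two projected labels agree with probability at most $\delta$. Indeed, this probability is the expected fraction of edges satisfied when $X$ is labeled according to $\beta$ and each $y$ is labeled by an independent projected sample.

If the projected labels differ, the two third coordinates agree for a fraction $1/m$ of the maps $h$. Consequently,
$$\frac1{n_0}\sum_{y,h,a}\Big(\mu_\beta(a\mid y,h)-\frac1m\Big)^2=\frac1{n_0}\sum_{y,h,a}\mu_\beta(a\mid y,h)^2-\frac1m\le\delta.$$
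Condition (11) would make the left side at least $\gamma^2>\delta$. A $\kappa$-approximation followed by the test therefore decides satisfiability. For fixed $m$ and $\kappa$, the reduction is polynomial.

For the second statement, take a prime $m$ with $\log m=\Theta(\log^{1/\epsilon}s)$, and set $\kappa=m/2$ and $D=7$. Then $\gamma=1/(2m)$. Embed $\Sigma_Y$ in a smallest vector space over $\mathbb Z_m$, and let $\mathcal H$ consist of its linear functionals, so that $|\mathcal H|\le m|\Sigma_Y|$. The instance has size $\exp(O(\log^{1+1/\epsilon}s))$. Since $(1+1/\epsilon)(1-\epsilon)<1/\epsilon$, we have $\kappa\ge2^{\log^{1-\epsilon}k}$ for large $s$. ∎

## VII. Conclusion and Future Work

We extended the partitioning guarantee of [1] from equal, widely separated clusters to all communicating MDPs. For the total expected cover time and $m\ge3$, the ratio $O(m\log k)$ of our algorithm is the best possible for a deterministic rule based on the model graph. For the largest expected cover time, the best ratio of such a rule is also $\Theta(m\log k)$, while our polynomial-time ratio is $O(m^2\log k)$. The latter is optimal up to a constant for each fixed $m\ge3$.

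Removing the remaining factor $m$ in polynomial time is open. It would also be useful to know whether the transition probabilities can be used to avoid the logarithm, and whether the logarithm is needed for two agents. Our guarantees concern the assignment of targets. Computing the agents' individual policies remains a separate problem.

## References

[1] F. Nawaz and M. Ornik, "Multiagent, multitarget path planning in Markov decision processes," *IEEE Trans. Autom. Control*, pp. 7560–7574, 2023. arXiv:2205.15841.

[2] Z. Friggstad, "Multiple traveling salesmen in asymmetric metrics," *Proc. APPROX*, pp. 173–188, 2013.

[3] M. Christalla and V. Traub, "Approximation algorithms for asymmetric multi-path TSP," arXiv:2611.26188, 2026.

[4] J. Haslegrave, T. Sauerwald, and J. Sylvester, "Time dependent biased random walks," arXiv:2006.02475, 2020.

[5] L. Rohwedder and R. Zenklusen, "Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering," arXiv:2609.15539, 2026.

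[6] M. Jonáš, A. Kučera, V. Kůr, J. Mačák, and V. Řehák, "Multiagent stochastic shortest path problem," arXiv:2605.06056, 2026.

[7] D. P. Bertsekas and J. N. Tsitsiklis, "An analysis of stochastic shortest path problems," *Math. Oper. Res.*, vol. 16, 1991.

[8] U. Feige and M. Singh, "Improved approximation ratios for traveling salesperson tours and paths in directed graphs," *Proc. APPROX*, pp. 104–118, 2007.

[9] J.-H. Lin and J. S. Vitter, "ε-approximations with minimum packing constraint violation," *Proc. STOC*, 1992.

[10] M. Charikar and R. Panigrahy, "Clustering to minimize the sum of cluster diameters," *J. Comput. Syst. Sci.*, vol. 68, 2004.

[11] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] A. Frank, "On connectivity properties of Eulerian digraphs," *Ann. Discrete Math.*, vol. 41, 1989.

[13] B. Jackson, "Some remarks on arc-connectivity, vertex splitting, and orientation in graphs and digraphs," *J. Graph Theory*, vol. 12, 1988.

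[14] A. Köhne, V. Traub, and J. Vygen, "The asymmetric traveling salesman path LP has constant integrality ratio," *Math. Program.*, vol. 183, 2020.

[15] T. E. Harris, "First passage and recurrence distributions," *Trans. Amer. Math. Soc.*, vol. 73, 1952.

[16] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[17] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[18] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.
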